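# A short proof of rapid mixing for two-rowed contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dyer and Greenhill showed that their heat bath Markov chain on contingency tables with two rows, $n$ columns and table sum $N$ has mixing time at most $\frac{n(n-1)}{2}\log(N\varepsilon^{-1})$. We give a short, self-contained proof of this bound, with the same constant and for all positive row and column sums. Two copies of the chain are driven by the same random numbers. One identity then gives the change in their distance, for every pair of tables and every move. The proof uses neither path coupling nor a case analysis of the margins.

## 1 Introduction

A *contingency table* is a rectangular array of nonnegative integers whose row and column totals are fixed in advance. One way to test an observed table for independence is to compare it with tables drawn uniformly from all those with the same totals (see the survey [5]). Such tables can be generated approximately by running a Markov chain. The totals are written in binary, so the number of steps should be polynomial in the dimensions and in the *logarithm* of the table sum $N$.

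For tables with two rows and $n$ columns, Hernek [8] studied a chain which alters entries by one unit at a time, and obtained a bound polynomial in $n$ and $N$. Dyer and Greenhill [6] introduced the chain which picks two columns at random and refills them uniformly. Their main theorem [6, Theorem 4.1] bounds its mixing time by

$$\tau(\varepsilon)\le \frac{n(n-1)}{2}\log(N\varepsilon^{-1}). \tag{1}$$

They use the path coupling method of Bubley and Dyer [3], with a lemma from [8], to restrict attention to neighbouring tables. They then build a coupling case by case. Matsui, Matsui and Ono [11] extended the path coupling argument to $2\times\cdots\times2\times n$ tables. Cryan, Dyer, Goldberg, Jerrum and Martin [4] proved rapid mixing for any constant number of rows, and a recent preprint [12] announces an exact sampler for arbitrary dimensions, running in expected polynomial time. These last two results address more general problems and do not give (1).

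In this paper we prove (1) directly, from two observations. First, a move can be written so that both of the new entries in the first row are visibly nondecreasing functions of their sum. Consequently, when two tables make the same move, a surplus in one chosen column cancels as far as possible against a deficit in the other. Second, a column where the two tables differ most can cancel the whole of any single difference of the opposite sign. The moves involving that one column already give all the contraction that (1) requires.

The ingredients have precedents. Kijima and Matsui [9] drive a two-column move by rounding a shared uniform number, as we do. Their chain updates only adjacent columns, and they use an order on partial sums to obtain a perfect sampler. The "alternating inequalities" of their paper [10] express the monotonicity in our first observation, for distributions on a discrete simplex. The closest direct argument that we know is in Smith [13, Section 7], who credits it to a referee. It replaces path coupling by a shared uniform number for tables with real entries and equal margins, and computes the contraction of squared Euclidean distance. That monotone couplings do not increase discrepancies is a familiar principle for conservative particle systems (see [7]). Finally, the inequality behind our second observation is a special case of Adamović's extension [1] of Hlawka's inequality. Our contribution is to combine these ideas into a proof of (1) for integer tables with arbitrary margins. The proof assumes none of the results just mentioned.

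The paper is organised as follows. Section 2 recalls the coupling inequality, and Section 3 describes the tables and the chain. Section 4 defines the coupling and proves (1). Section 5, which is not needed for the proof, compares the argument with the original one and shows where it depends on having two rows.

## 2 A review of coupling

Consider a Markov chain on a finite set $\Omega$, with a stationary distribution $\pi$. Write $P_x^t$ for its distribution after $t$ steps from the state $x$. The *total variation distance* from $\pi$ is

$$\mathrm{d_{TV}}(P_x^t,\pi)=\max_{A\subseteq\Omega}\,|P_x^t(A)-\pi(A)|.$$

For $0<\varepsilon<1$, the *mixing time* $\tau(\varepsilon)$ is the least integer $T\ge0$ such that this distance is at most $\varepsilon$ for all $x\in\Omega$ and all $t\ge T$. Logarithms are natural.

A *coupling* consists of two copies $(X_t)$, $(Y_t)$ of the chain on one probability space. Suppose that $X_0=x$ and that $Y_0$ has distribution $\pi$. Then every $Y_t$ has distribution $\pi$, and the events $X_t\in A$ and $Y_t\in A$ can differ only when $X_t\ne Y_t$. This gives the standard inequality (see [2])

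$$\mathrm{d_{TV}}(P_x^t,\pi)\le \mathrm{Prob}[X_t\neq Y_t]. \tag{2}$$

## 3 Contingency tables

Let $n\ge2$, and let $r=(r_1,r_2)$ and $s=(s_1,\dots,s_n)$ be vectors of positive integers, each with sum $N$. A table with row sums $r$ and column sums $s$ is determined by its first row. We therefore identify the set of tables with

$$\Sigma_{r,s}=\Big\{x\in\mathbb Z^n:\ 0\le x_k\le s_k \text{ for all } k,\ \ \sum_{k=1}^n x_k=r_1\Big\}.$$

As in [6], the distance between two tables is

$$\phi(x,y)=\sum_{k=1}^n|x_k-y_k|.$$

We have $\phi(x,y)\le N$, since $|x_k-y_k|\le s_k$. Distinct tables differ in at least two columns, so $\phi(x,y)\ge2$ when $x\ne y$.

The Dyer–Greenhill chain $\mathcal M(\Sigma_{r,s})$ moves from $x$ to $x'$ as follows:

(i) pick one of the $K=\binom n2$ pairs of columns $i<j$, each with probability $1/K$;

(ii) let $x'$ be uniformly distributed among the tables which agree with $x$ outside columns $i$ and $j$.

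For a fixed pair, step (ii) replaces $x$ by a uniform element of its class in a partition of $\Sigma_{r,s}$. Hence the uniform distribution $\pi$ is stationary.

In terms of $a=x_i+x_j$, step (ii) chooses the integer $x_i'$ uniformly from the interval $[L,H]$, where

$$L=\max\{0,a-s_j\},\qquad H=\min\{a,s_i\},$$

and sets $x_j'=a-x_i'$.

## 4 A direct coupling for two-rowed contingency tables

To perform step (ii), take $u$ uniform in $[0,1)$ and put $x_i'=L+\lfloor u(H-L+1)\rfloor$. Since $a-L=\min\{a,s_j\}$ and $a-H=\max\{0,a-s_i\}$, the two new entries are

$$\begin{aligned}
x_i'&=\big\lfloor (1-u)\max\{0,a-s_j\}+u\min\{a,s_i\}+u\big\rfloor,\\
x_j'=a-x_i'&=\big\lceil (1-u)\min\{a,s_j\}+u\max\{0,a-s_i\}-u\big\rceil .
\end{aligned} \tag{3}$$

For fixed $i$, $j$ and $u$, both right-hand sides are nondecreasing functions of $a$.

We couple the moves $x\mapsto x'$ and $y\mapsto y'$ of any two tables by using the same $i$, $j$ and $u$ for both. Write $d=x-y$ and $d'=x'-y'$.

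**Lemma 4.1** *For all $x,y\in\Sigma_{r,s}$ and every choice of $i$, $j$ and $u$,*

$$\phi(x,y)-\phi(x',y')=|d_i|+|d_j|-|d_i+d_j|\ \ge\ 0.$$

**Proof.** By symmetry we may assume that $x_i+x_j\ge y_i+y_j$. Then (3) gives $d_i'\ge0$ and $d_j'\ge0$. A move preserves the sum of the two chosen entries, so

$$|d_i'|+|d_j'|=|d_i'+d_j'|=|d_i+d_j|.$$

The other columns do not change. □

**Lemma 4.2** *For all $x,y\in\Sigma_{r,s}$ we have $\mathbf E[\phi(x',y')]\le(1-1/K)\,\phi(x,y)$.*

**Proof.** Choose $k$ with $|d_k|$ as large as possible. By symmetry we may assume that $d_k\ge0$. If $d_l<0$ then $d_k+d_l\ge0$, so by Lemma 4.1 picking the pair $\{k,l\}$ lowers $\phi$ by exactly $2|d_l|$. No pair raises $\phi$. Therefore

$$\mathbf E[\phi(x,y)-\phi(x',y')]\ \ge\ \frac1K\sum_{l:\,d_l<0}2|d_l|\ =\ \frac{\phi(x,y)}{K},$$

where the equality holds because the entries of $d$ sum to zero. □

**Theorem 4.1** *Let $n\ge2$, and let $r=(r_1,r_2)$ and $s=(s_1,\dots,s_n)$ be vectors of positive integers, each with sum $N$. Then $\mathcal M(\Sigma_{r,s})$ converges to the uniform distribution, and for $0<\varepsilon<1$ its mixing time satisfies*

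$$\tau(\varepsilon)\le\frac{n(n-1)}2\log(N\varepsilon^{-1}).$$

**Proof.** Let $X_0=x$ be any table and let $Y_0$ be uniform. Apply the coupling at every step, with fresh random choices. By (2), the bounds on $\phi$ in Section 3, and Lemma 4.2,

$$\mathrm{d_{TV}}(P_x^t,\pi)\ \le\ \mathrm{Prob}[X_t\ne Y_t]\ \le\ \frac12\,\mathbf E[\phi(X_t,Y_t)]\ \le\ \frac N2\,e^{-t/K}.$$

It remains only to round to a whole number of steps. If $n\ge3$ then $K\ge3$, and for $t\ge\lfloor K\log(N\varepsilon^{-1})\rfloor$ the right-hand side is at most $\varepsilon e^{1/3}/2<\varepsilon$. If $n=2$ then the chain is exactly uniform after one step. This suffices unless $\log(N\varepsilon^{-1})<1$. In that event $N=2$ and $\varepsilon>1/2$, so there are just two tables and $\tau(\varepsilon)=0$. □

## 5 Two remarks on the coupling

### 5.1 Comparison with the path coupling proof

The proof in [6] first establishes irreducibility. It then invokes the path coupling theorem, together with the fact that any two tables $x$, $y$ are joined by $\phi(x,y)/2$ steps between neighbouring tables. For neighbouring tables it classifies the chosen pair of columns, normalises the margins by a symmetry, and treats two remaining cases. One of these needs an explicit joint distribution, whose marginals must be checked.

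None of these steps occurs above. Lemma 4.2 applies to all pairs of tables, so no paths are needed, and irreducibility follows from convergence. Each copy follows the rule (3), so the marginals are automatically correct. The maxima and minima in (3) never have to be resolved into cases, because only their monotonicity is used.

The rule (3) also explains the joint distribution found in [6]. In the case where it arises, the two new entries are $\lfloor u(a+1)\rfloor$ and $\lfloor u(a+2)\rfloor$. Given that the first equals $z$, the second equals $z+1$ with probability

$$(a+1)\left(\frac{z+1}{a+1}-\frac{z+1}{a+2}\right)=\frac{z+1}{a+2},$$

and equals $z$ otherwise. These are the probabilities that Dyer and Greenhill prescribe.

### 5.2 Tables with more than two rows

Lemma 4.1 says that, after a move, the two tables differ in the chosen columns by no more than their row sums over those columns force them to. With three rows this can be impossible, as the transpose of an example from [6, Section 5.2] shows.

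Suppose that the two chosen columns have sums $(3,2)$. Let the row sums over these columns be $(2,2,1)$ in one table and $(3,1,1)$ in the other. The analogue of Lemma 4.1 would require the two refilled third rows always to agree. However, the third row is $(1,0)$ in three of the five fillings for the first table, and in two of the four fillings for the second. No coupling can make them always agree, so the argument does not extend unchanged beyond two rows.
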